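# Exact CP decompositions for nonuniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency tensor of a nonuniform hypergraph can be fitted by a symmetric CP model, and the factors used as vertex embeddings. We ask how many terms an exact fit requires, and what those terms are. We first bound the symmetric CP rank from both sides for every hypergraph. A hyperedge of the maximum size $r$ costs asymptotically $2^{r-1}$ terms, and a smaller hyperedge $e$ costs asymptotically $2^{|e|}$. These costs add, for any number of large hyperedges, if pairwise overlaps stay a fixed fraction below one half. The constant one half is sharp. We then determine the rank exactly under a condition that lets the smaller hyperedges overlap arbitrarily. For power-law hyperedge sizes the condition holds with high probability, and we describe all minimal decompositions. As a consequence, computing the rank from the hypergraph is #P-hard.

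## 1. Introduction

A spectral embedding of a graph is a truncation of an exact factorization that is completely understood. For nonuniform hypergraphs, the analogous embedding has come into use without such an understanding. Banerjee, Char, and Mondal [3] associate to a hypergraph with maximum hyperedge size $r$ a symmetric tensor $\mathcal A$ of order $r$. Aksoy, Amburg, and Young [1] showed how to contract $\mathcal A$ with a vector in polynomial time, and their method has since been parallelized [25]. They use these contractions to approximate $\mathcal A$ by a sum of $q$ symmetric rank-one tensors, and they cluster the vertices using the factors. To our knowledge, nobody has asked at which $q$ this fit becomes exact, or what the factors are when it does.

The least such $q$ is the symmetric CP rank, or Waring rank, of $\mathcal A$. Exact values are known for few families. These include monomials and sums of monomials in disjoint variables [7, 22], certain reducible forms [6], and elementary symmetric polynomials of odd degree [16]; see [4, 23] for recent work. Hyperedges, however, share vertices, and only those of size $r$ contribute monomials. General tools also fall short. For a single hyperedge of size $r$, flattenings detect only $\binom r{\lfloor r/2\rfloor}$ of its $2^{r-1}$ terms. Identifiability criteria [8, 17, 19] certify a decomposition by proving it unique, whereas the minimal decompositions of such a hyperedge form a continuous family [5].

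In this work, we compare the rank with two explicit decompositions. Any hyperedge $e$ can be written with $2^{|e|}-1$ terms by the subset expansion behind the Subset-Gen algorithm of [1]. A hyperedge of size $r$ can also be written with $2^{r-1}$ terms using sign vectors. Together these can be far from optimal: if all nonempty subsets of an $r$-set are hyperedges of weight one, then $\mathcal A$ has rank one. Our first theorem limits the possible savings, for every hypergraph, by the number of subsets each hyperedge shares with the others and a lower-order term. Our second theorem gives conditions under which the only saving comes from collecting like terms, so that the rank is exactly

$$
2^{r-1}\cdot\#\{e:|e|=r\}\;+\;\#\Big\{S\neq\emptyset:\sum_{e\supseteq S,\ |e|<r}(-1)^{|e|}w_e\neq0\Big\}.
$$

Here $w_e$ is the weight of $e$. The formula holds, for instance, if there is one largest hyperedge and the others satisfy $\sum 2^{|e|}\le 2^{r-12}$, however they intersect it and each other.

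The closest earlier arguments are those of Ranestad and Schreyer [22] and of Carlini, Catalisano, and Geramita [7]. They count the partial derivatives killed by one differential operator, refining the dimension count of [20]. With a quadratic operator, this count yields about $2^{|e|-1}$ per hyperedge. That is correct at size $r$ but a factor of two short at the sizes just below it. We recover this factor by eliminating vertices one at a time and comparing Jordan blocks. For the exact formula, we show that a decomposition of the largest hyperedges must be long if it uses many $0/1$ vectors.

Section 2 fixes notation and recalls the counting principle. Section 3 proves the two theorems. Section 4 applies them to heavy-tailed hypergraphs, overlap thresholds, and computational complexity. Section 5 lists what remains open.

## 2. Preliminaries

Let $H=(V,E)$ be a hypergraph on $V=[n]$ with distinct nonempty hyperedges, nonzero real weights $w_e$, and maximum hyperedge size $r$. Logarithms are base 2. For $S\subseteq V$, we write $\mathbf 1_S$ for its indicator vector, and

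$$
x(S)=\sum_{i\in S}x_i,\qquad x^S=\prod_{i\in S}x_i,\qquad \partial^S=\prod_{i\in S}\partial_i,\qquad\text{where }\partial_i=\frac{\partial}{\partial x_i}.
$$

**Definition 2.1** (Adjacency tensor [1, 3]). Let $\beta(e)$ be the set of $r$-tuples whose set of entries is exactly $e$. The tensor $\mathcal A$ equals $w_e$ on $\beta(e)$ for each $e\in E$, and zero elsewhere.

The usual weights are $w_e=|e|/|\beta(e)|$. We identify $\mathcal A$ with the form

$$
F=\mathcal Ax^r=\sum_{e\in E}w_eB_e,\qquad B_e=r!\sum_{|\alpha|=r,\ \operatorname{supp}\alpha=e}\frac{x^\alpha}{\alpha!}.
$$

**Definition 2.2** (Symmetric CP rank). For $a\in\mathbb C^n$, put $\ell_a=\sum_ia_ix_i$. A *decomposition* of a form of degree $r$ is an expression of it as $\sum_{a\in Z}\lambda_a\ell_a^r$, with nonzero coefficients and nonzero, pairwise nonproportional vectors. The *CP rank* $R(\cdot)$ is the least possible $|Z|$. A decomposition attaining it is *minimal*.

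Our lower bounds allow complex vectors and our upper bounds use real ones, so both theorems also hold for the real rank.

Inclusion–exclusion, as in Ryser's formula [24] and Subset-Gen [1], gives

$$
B_e=\sum_{\emptyset\ne S\subseteq e}(-1)^{|e|-|S|}x(S)^r. \tag{2.1}
$$

If $|e|=r$, we also have the identity of Fischer [11], which corresponds to Glynn's formula [12]:

$$
B_e=r!\,x^e=2^{1-r}\sum_{\epsilon}\Big(\prod_{i\in e}\epsilon_i\Big)\Big(\sum_{i\in e}\epsilon_ix_i\Big)^r. \tag{2.2}
$$

Here $\epsilon\in\{\pm1\}^e$ has one coordinate fixed to $1$. Thus $R(B_e)\le\rho(e)$, where

$$
\rho(e)=\min\{2^{|e|}-1,\ 2^{r-1}\}.
$$

This bound is not always attained. For example, if $e=\{1,2\}$ and $r=3$, then $B_e$ is a multiple of $(x_1-\omega x_2)^3-(x_1-\omega^2x_2)^3$, where $\omega$ is a primitive cube root of unity.

For a form $G$, let $D(G)$ be the span of its partial derivatives of all orders, including $G$ itself. For a finite set of vectors $Z$, let $P(Z)$ be the span of all $\ell_a^j$ with $a\in Z$ and $j\ge0$. If $G$ has a decomposition on $Z$, then $D(G)\subseteq P(Z)$.

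A *module* is a graded space of polynomials closed under differentiation. For a homogeneous operator $g\in\mathbb C[\partial_1,\dots,\partial_n]$, let $g(a)$ be its value at $\partial_i=a_i$. We write $\nu(g,W)$ for the dimension of its kernel on a space $W$ on which it acts. The next lemma is the counting principle of [7, 22], in dual form.

**Lemma 2.3.** *Let $K$ be a module. If $g$ has degree $d\geq1$ and $g(a)\neq0$ for all $a\in Z$, then*

$$
\nu\big(g,(K+P(Z))/K\big)\le d|Z|.
$$

*Proof.* The degree $j$ part $W_j$ of the quotient has dimension at most $|Z|$. For $j\ge d$, the polynomial $g\ell_a^j$ is a nonzero multiple of $\ell_a^{j-d}$, so $g$ maps $W_j$ onto $W_{j-d}$. The kernel in degrees at most $J$ therefore has dimension $\sum_{j\le J}(\dim W_j-\dim W_{j-d})\le d|Z|$. ∎

We call a vector *Boolean* if it is proportional to some $\mathbf 1_S$, and we always scale it to equal $\mathbf 1_S$. Equivalently, $a_ia_j(a_i-a_j)=0$ for all $i,j$. Hence

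$$
\partial_i^2\partial_j=\partial_i\partial_j^2 \tag{2.3}
$$

holds on every power of every $x(S)$. By (2.1), it holds on $D(F)$.

## 3. CP rank for hypergraphs

We give two approaches to lower bounds. The first applies to every hypergraph and carries an error term. The second needs a hypothesis on the largest hyperedges and is exact.

### 3.1. Vertex elimination approach

We work with the module

$$
M=\{h\in D(F):\partial_i^3h=0\text{ for all }i\}.
$$

Allowing squared variables lets $M$ distinguish hyperedges of size $r$ from smaller ones. Put $\pi_1=\sum_j\partial_j$ and $\pi_2=\sum_j\partial_j^2$. By (2.3), the following identities hold on $M$:

$$
\partial_i\pi_2=\partial_i^2\pi_1,\qquad \partial_i^2\partial_j^2=\partial_i^3\partial_j=0,\qquad \pi_2^2=0. \tag{3.1}
$$

The Jordan blocks of $\partial_i$ on $M$ have size at most three. These identities force their average size to be at most two, up to an error.

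**Lemma 3.1.** *If $W$ is a quotient of two submodules of $M$, then for every $i$,*

$$
\dim W\le2\nu(\partial_i,W)+2\nu(\pi_1,\partial_i^2W).
$$

*Proof.* Let $b_j$ be the number of Jordan blocks of $\partial_i$ of size $j$ on $W$, and let $K$ be the kernel of $\partial_i$ on $W$. Then

$$
\dim W=2\dim K+b_3-b_1,\qquad b_3=\dim\partial_i^2W,\qquad b_1=\dim K/(K\cap\partial_iW).
$$

If $h=\partial_ih'\in K$, then $\pi_2h=\pi_1\partial_i^2h'=\pi_1\partial_ih=0$. Hence $b_1\ge\dim\pi_2K$. By (3.1), the operator $\pi_2-\pi_1\partial_i$ maps $W$ into $K$, and $\pi_2(\pi_2-\pi_1\partial_i)=-\pi_1^2\partial_i^2$. Therefore

$$
b_1\ge\dim\pi_1^2\partial_i^2W\ge b_3-2\nu(\pi_1,\partial_i^2W).
$$

Substituting this in the formula for $\dim W$ proves the lemma. ∎

**Theorem 3.2.** *Let $\sigma(e)$ be the number of nonempty subsets of $e$ that lie in another hyperedge. For every hypergraph and all nonzero weights,*

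$$
\sum_{e\in E}\left[\rho(e)-2\sigma(e)-2\binom{|e|}{\lfloor|e|/2\rfloor}\right]\ \le\ R(\mathcal A)\ \le\ \sum_{e\in E}\rho(e).
$$

*Proof.* The upper bound follows from (2.1) and (2.2). For the lower bound, we estimate $\dim M$ from both sides.

Call a pair $(e,T)$ with $\emptyset\neq T\subsetneq e$ *good* if neither $T$ nor $e\setminus T$ lies in another hyperedge. Each $e$ belongs to at least $2^{|e|}-2-2\sigma(e)$ good pairs.

Fix a good pair. A monomial operator with support $e\setminus T$ kills $B_f$ for every $f\ne e$. One of degree $r-|T|$ sends $F$ to a nonzero multiple of $x^T$. If $|e|<r$, there is also one of degree $r-|T|-1$, and it sends $F$ to a nonzero multiple of

$$
x^T\big(\tfrac12x(T)+x(e\setminus T)\big).
$$

All these polynomials lie in $M$. They are linearly independent, since $T$ determines $e$, and a monomial $x^Tx_i$ with $i\in T$ occurs in only one of them. Thus a good pair contributes one dimension if $|e|=r$ and two otherwise, which gives

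$$
\tfrac12\dim M\ge\sum_e\big(\rho(e)-1-2\sigma(e)\big). \tag{3.2}
$$

Now take a decomposition of $F$ on a set $Z$, and define

$$
Z_i=\{a\in Z:a_1=\dots=a_i=0\},\qquad M_i=M\cap P(Z_i),\qquad W_i=M_{i-1}/M_i.
$$

Then $M_0=M$ and $M_n=0$. Since $W_i$ embeds in $P(Z_{i-1})/P(Z_i)$, Lemma 2.3 gives

$$
\nu(\partial_i,W_i)\le|Z_{i-1}\setminus Z_i|.
$$

Next we bound the error term in Lemma 3.1. Elements of $M_{i-1}$ involve only $x_i,\dots,x_n$. By the definition of $M$ and (3.1), elements of $\partial_i^2M_{i-1}$ are free of $x_i$ and multilinear. If $x^T$ occurs in one of them, then $x_i^2x^T$ divides a monomial of $F$, so $T\cup\{i\}$ lies in a hyperedge. Let $L_{e,i}$ be the module of multilinear polynomials in the variables $x_j$ with $j\in e$ and $j>i$. We have shown that $\partial_i^2M_{i-1}\subseteq\sum_{e\ni i}L_{e,i}$. Hence $\partial_i^2W_i$ is a subquotient of $\bigoplus_{e\ni i}L_{e,i}$.

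In finite dimensions, nullity equals the dimension of the cokernel, so it cannot increase on invariant subspaces or on quotients. On multilinear polynomials in $k$ variables, $\pi_1$ acts by the inclusion matrices between consecutive levels of the Boolean lattice. These matrices have full rank [13], so its nullity there is $\binom k{\lfloor k/2\rfloor}$. Summing Lemma 3.1 over $i$ gives

$$
\tfrac12\dim M\le|Z|+\sum_e\sum_{k=0}^{|e|-1}\binom k{\lfloor k/2\rfloor}. \tag{3.3}
$$

Finally, $1+\sum_{k<j}\binom k{\lfloor k/2\rfloor}\le2\binom j{\lfloor j/2\rfloor}$ for $j\ge1$. This follows by induction, since from $j=1$ onward each middle binomial coefficient is followed by one at least $3/2$ times as large. Combining it with (3.2) and (3.3) proves the theorem. ∎

The proof does not require a hyperedge of size $r$, so it also applies when the order exceeds every hyperedge size. For one hyperedge of size $k$ at order $k+1$, it gives

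$$
R\big(x_1\cdots x_k(x_1+\dots+x_k)\big)=\big(1-O(k^{-1/2})\big)2^k.
$$

Up to a change of variables, this form is the product of $k+1$ general linear forms in $k$ variables. The lower bound for it in [10, Corollary 4.12] is quadratic in $k$, and the method of [22] with the operators $\partial_i^3$ gives about $\frac23 2^k$.

### 3.2. Subset cancellation approach

Let $E_r$ be the set of hyperedges of size $r$, and put $\tau=2^{r-1}|E_r|$. Applying (2.1) to the other hyperedges and collecting terms, we obtain

$$
F=Q+\sum_{S\in X}c_S\,x(S)^r,\qquad Q=r!\sum_{e\in E_r}w_ex^e,\qquad c_S=\sum_{e\supseteq S,\ |e|<r}(-1)^{|e|-|S|}w_e. \tag{3.4}
$$

Here $X$ is the family of nonempty sets with $c_S\ne0$. A decomposition of $F$ that omits some of the subset terms yields a decomposition of $Q$ that contains them. We will show that such a decomposition of $Q$ must be long.

We begin with a fact about *down-sets*, meaning families closed under taking subsets. Its second part is the edge-isoperimetric inequality for down-sets in the cube [14], and the induction is of a standard kind (compare [15]).

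**Lemma 3.3.** *For a nonempty down-set $\Sigma$ and $z\ge1$,*

$$
\sum_{S\in\Sigma}z^{|S|}\le|\Sigma|^{\log(1+z)}\qquad\text{and}\qquad\sum_{S\in\Sigma}|S|\le\tfrac12|\Sigma|\log|\Sigma|.
$$

*Proof.* Put $p=\log(1+z)\geq1$ and induct on the ground set. Suppose $a$ members avoid a given vertex and $b$ contain it, so that $b\le a$. Deleting the vertex turns both classes into down-sets, and the first sum is at most $a^p+zb^p$. The quantity $(a+b)^p-a^p$ is nondecreasing in $a$ and equals $zb^p$ at $a=b$. This proves the first inequality. It is an equality at $z=1$, and comparing derivatives there proves the second. ∎

The next lemma says that a combination of Boolean powers has many derivatives that are not multilinear, whatever its coefficients are.

**Lemma 3.4.** *Let $G=\sum_{S\in Y}\mu_Sx(S)^r$, where $Y$ is a family of $y\ge1$ nonempty sets and every $\mu_S\ne0$. Put $D^*=\sum_i\partial_i^2D(G)$. Modulo multilinear polynomials, $D^*$ has dimension at least $y(r-3-\log y)$.*

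*Proof.* We may assume $r\ge4$. Let $\chi_T(S)$ be $1$ if $T\subseteq S$ and $0$ otherwise. Let $U_i\subseteq\mathbb C^Y$ be the span of the $\chi_T$ with $1\le|T|\le i$, and put $d_i=\dim U_i$.

The supports of the non-multilinear monomials of degree $j\geq2$ are exactly the sets of sizes $1,\dots,j-1$. So for $2\le j\le r-2$, the degree $j$ part of $D^*$ consists of the polynomials

$$
\sum_{S\in Y}\mu_S\varphi(S)\,x(S)^j,\qquad\varphi\in U_{r-j-1}.
$$

Such a polynomial is multilinear exactly when $\sum_S\mu_S\varphi(S)\psi(S)=0$ for all $\psi\in U_{j-1}$. This bilinear form is nondegenerate on $\mathbb C^Y$, so its rank on $U_{r-j-1}\times U_{j-1}$ is at least $d_{r-j-1}+d_{j-1}-y$. Summing over $j$, the dimension in question is at least

$$
(r-3)y-2\sum_{i\ge1}(y-d_i). \tag{3.5}
$$

We bound the sum using standard monomials (compare [2]). Order the subsets of $V$ by size, breaking ties by $\sum_{i\in T}2^i$. Let $\Sigma$ consist of those $T$ for which $\chi_T$, as a function on $Y\cup\{\emptyset\}$, is not spanned by its predecessors. The $\chi_T$ span all functions, so $|\Sigma|=y+1$.

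If $\chi_T$ is spanned by its predecessors and $v\notin T$, multiplying the relation by $\chi_{\{v\}}$ shows the same for $\chi_{T\cup\{v\}}$. Hence $\Sigma$ is a down-set. Only $\chi_\emptyset$ is nonzero at $\emptyset$, so $d_i$ counts the nonempty members of $\Sigma$ of size at most $i$. By Lemma 3.3,

$$
2\sum_{i\ge1}(y-d_i)=2\sum_{\emptyset\neq T\in\Sigma}(|T|-1)\le(y+1)\log(y+1)-2y\le y\log y.
$$

The last step uses $\log(y+1)\le y$ and $\log(1+1/y)\le1$. Substituting in (3.5) finishes the proof. ∎

Call a vertex of $e\in E_r$ *private* if it lies in no other hyperedge of size $r$. A private vertex may lie in any number of smaller hyperedges.

**Proposition 3.5.** *Suppose each $e\in E_r$ has at least two private vertices, and choose one of them, $v_e$. Take a decomposition of $Q$ on a set $A$. Let $y$ be the number of Boolean vectors in $A$ that vanish at every $v_e$. Then $|A|\ge\tau+y$. If $y\ge1$, then also*

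$$
|A|\ge\tau+\tfrac13\,y(r-\log y).
$$

*Proof.* Partition $A$ into three sets. Let $A^+$ contain the vectors that are nonzero at some $v_e$, let $Y$ contain the $y$ vectors in the statement, and let $Z$ contain the rest. No vector of $Z$ is Boolean. Write $Q=\Phi+G+G'$ for the three corresponding partial sums. The forms $G$ and $G'$ involve none of the variables $x_{v_e}$.

Choose $g=\sum_e\gamma_e\partial_{v_e}$ with all $\gamma_e\ne0$ and with $g(a)\neq0$ on $A^+$. Let $K$ be the kernel of $g$ on $D(\Phi)$. By Lemma 2.3, $\dim K\le|A^+|$. Let $K_0\subseteq K$ be the module of polynomials in $D(\Phi)$ that involve none of the $x_{v_e}$.

There are $\tau$ pairs $(e,T)$ with $e\in E_r$ and $T\subseteq e\setminus\{v_e\}$. For each pair, $\partial^{e\setminus T}\Phi=r!\,w_ex^T$, so $x^T\in K_0$. Let $L$ be the span of these monomials.

Suppose a set $T$ occurs in $j\ge2$ pairs. Then $T$ contains no private vertex. For each of these $j$ hyperedges, $e\setminus(T\cup\{v_e\})$ therefore contains a private vertex, and so

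$$
h_{e,T}:=\frac{\partial^{e\setminus(T\cup\{v_e\})}\Phi}{r!\,w_e\gamma_e}=\frac{x_{v_e}x^T}{\gamma_e}+(\text{terms involving no }x_{v_f}).
$$

Since $gh_{e,T}=x^T$, differences of these polynomials give $j-1$ elements of $K$. Taken over all $T$, they are independent modulo $K_0$, because the monomials $x_{v_e}x^T$ are distinct. Thus $\dim K/K_0\ge\tau-\dim L$, and

$$
0\le\dim K_0/L\le|A^+|-\tau. \tag{3.6}
$$

In particular, $|A|\ge\tau+y$.

Now suppose $y\geq1$. Since $Q$ is multilinear, $\partial_i^2\Phi=-\partial_i^2G-\partial_i^2G'$, and this polynomial lies in $K_0$. It follows that

$$
D^*=\sum_i\partial_i^2D(G)\subseteq K_0+P(Z).
$$

No vector of $Z$ is Boolean, so some linear combination of the cubics $\partial_i\partial_j(\partial_i-\partial_j)$ is nonzero at every vector of $Z$. By (2.3), this operator kills $D^*$. Lemma 2.3 then shows that the image of $D^*$ modulo $K_0$ has dimension at most $3|Z|$. Since $L$ consists of multilinear polynomials, Lemma 3.4 and (3.6) give

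$$
y(r-3-\log y)\le\dim(D^*+L)/L\le3|Z|+|A^+|-\tau\le3(|A|-y-\tau).
$$

Rearranging proves the second bound. ∎

**Theorem 3.6.** *Let $\Delta$ consist of the empty set and all subsets of hyperedges of size less than $r$. Suppose every hyperedge of size $r$ has at least $12+\log|\Delta|$ private vertices. Then*

$$
R(\mathcal A)=2^{r-1}|E_r|+|X|.
$$

*Moreover, every minimal decomposition consists of the terms $c_Sx(S)^r$ for $S\in X$, together with a minimal decomposition of $Q$.*

*Proof.* Equations (2.2) and (3.4) give $R(\mathcal A)\le\tau+|X|$. Take any decomposition of $F$ with at most $\tau+|X|$ terms. Subtract $\sum_{S\in X}c_Sx(S)^r$, combine like terms, and discard zero terms. The result is a decomposition of $Q$ on some set $A$.

Let $X'=\{S\in X:\mathbf 1_S\in A\}$ and $N=|X'|$. Each $S\in X\setminus X'$ occurred in the original decomposition with coefficient exactly $c_S$. So at most $\tau+N$ of the original vectors lie outside $\{\mathbf 1_S:S\in X\}$, and

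$$
|A|\le\tau+2N. \tag{3.7}
$$

If $N=0$, both assertions follow, since Proposition 3.5 gives $R(Q)\ge\tau$. We assume $N\ge1$ and derive a contradiction.

Put $u=12+\log|\Delta|$, so that $u\le r$. Every member of $\Delta$ has size at most $u-12$. Let $s$ be the average size of the members of $X'$, and set

$$
\theta=\min\{1/2,\ 1-s/u\}>0.
$$

Choose each $v_e$ uniformly among the private vertices of $e$. Any given vertex is chosen with probability at most $1/u$, so a set $S$ avoids all chosen vertices with probability at least $1-|S|/u$. Some choice is therefore avoided by at least $\theta N$ members of $X'$. For this choice, (3.7) and the first bound of Proposition 3.5 give

$$
\theta N\le y\le2N\le2^{r-11}.
$$

The function $t(r-\log t)$ is increasing for $0<t\le 2^{r-11}$. The second bound of Proposition 3.5 and (3.7) now yield

$$
\theta\big(u-\log(\theta N)\big)\le6. \tag{3.8}
$$

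On the other hand, put $z=(1-\theta)/\theta\ge1$. Either $z=1$ or $s=(1-\theta)u$, so $z^s=z^{(1-\theta)u}$. Convexity and Lemma 3.3 give

$$
Nz^{(1-\theta)u}\le\sum_{S\in X'}z^{|S|}\le\sum_{S\in\Delta}z^{|S|}\le\theta^{12-u}.
$$

In terms of the binary entropy $\eta(\theta)=\theta\log\frac1\theta+(1-\theta)\log\frac1{1-\theta}$, this reads

$$
\log N\le u\,\eta(\theta)-12\log\tfrac1\theta.
$$

Either $\eta(\theta)=1$ or $\theta u=u-s\ge12$. In both cases,

$$
\begin{aligned}
\theta\big(u-\log(\theta N)\big)&\ge\theta u\big(1-\eta(\theta)\big)+13\,\theta\log\tfrac1\theta\\
&>12\big(1-\eta(\theta)\big)+12\,\theta\log\tfrac1\theta\\
&=12-12(1-\theta)\log\tfrac1{1-\theta}\ \ge\ 6.
\end{aligned}
$$

The last step holds because $t\log(1/t)\le1/2$ on $[1/2,1]$. This contradicts (3.8). ∎

We have not optimized the constant 12, but it cannot be replaced by 1. To see this, take just two hyperedges, $e$ and $f=e\setminus\{v\}$. Then $e$ has $r=1+\log|\Delta|$ private vertices, and

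$$
F=r!\,x^f\big(w_ex_v+\tfrac12w_f\,x(f)\big).
$$

This is a product of $r$ linear forms, so its rank is at most $2^{r-1}$ by (2.2). The formula of Theorem 3.6 would give $2^r-1$.

## 4. The CP rank in practice

We now ask when the exact formula applies, how much overlap the asymptotic formula tolerates, and whether the rank can be computed efficiently.

### 4.1. Heavy-tailed hyperedge sizes

Several datasets in [1] have a maximum hyperedge size far above the average. In a standard model of such sizes, Theorem 3.6 applies with no assumption on which vertices the hyperedges contain.

**Corollary 4.1.** *Draw $m$ hyperedge sizes independently from a fixed distribution on the positive integers satisfying $\Pr(k>j+1)/\Pr(k>j)\to1$ as $j\to\infty$. This includes every power law. With probability tending to one as $m\to\infty$, every hypergraph with these sizes has a unique largest hyperedge and satisfies the hypothesis of Theorem 3.6. In particular, $R(\mathcal A)=2^{r-1}+|X|$.*

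*Proof.* The variable $2^k$ has a slowly varying tail. For independent, identically distributed positive variables with such a tail, the ratio of the sum to the maximum tends to one in probability [9, 18]. With probability tending to one, the maximum is therefore unique and $|\Delta|\le\sum_{|e|<r}2^{|e|}\le2^{r-12}$. Every vertex of a unique largest hyperedge is private. ∎

For these hypergraphs we can list every exact CP embedding of least dimension. By [5, Theorem 4], each minimal decomposition of $x^e$ comes from (2.2) by a rescaling $x_i\mapsto t_ix_i$ with $\prod_{i\in e}t_i=1$. Up to order and scale, the columns of the factor matrix are thus $2^{r-1}$ rescaled sign vectors on the largest hyperedge and the indicator vectors of the sets in $X$. Apart from the sign vectors, the embedding is the incidence matrix between vertices and $X$. In particular, no column is nonzero at two vertices unless they share a hyperedge.

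### 4.2. The overlap threshold

Theorem 3.2 places no limit on the number of hyperedges, and it allows many different sizes close to $r$.

**Corollary 4.2.** *Fix $\varepsilon>0$. Suppose every hyperedge has at least $k$ vertices, and $|e\cap f|\le(\frac12-\varepsilon)|e|$ for all distinct $e,f\in E$. Then*

$$
R(\mathcal A)=\big(1-O_\varepsilon(k^{-1/2})\big)\sum_{e\in E}\rho(e).
$$

*For $\varepsilon=0$, the ratio $R(\mathcal A)/\sum_e\rho(e)$ can be arbitrarily small, for every $k\ge2$.*

*Proof.* Hoeffding's inequality gives $\sigma(e)\le\exp(-2\varepsilon^2|e|)\,2^{|e|}$. We also have $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt j$ and $\rho(e)\ge2^{|e|-1}$. The first claim follows from Theorem 3.2.

For the second, take $r=k$, a prime $p\ge r$, and a Reed–Solomon code $C\subseteq\mathbb F_p^r$ of dimension $\lfloor r/2\rfloor+1$. On the vertex set $[r]\times\mathbb F_p$, give each codeword $c$ the hyperedge $\{(i,c_i):i\in[r]\}$, with all weights equal. Distinct hyperedges share at most $r/2$ vertices. With $\zeta$ a primitive $p$th root of unity, Poisson summation gives

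$$
\sum_{c\in C}\prod_{i=1}^rx_{i,c_i}=\frac1{|C^\perp|}\sum_{b\in C^\perp}\prod_{i=1}^r\Big(\sum_{t\in\mathbb F_p}\zeta^{b_it}x_{i,t}\Big).
$$

Each product on the right has rank at most $2^{r-1}$, and $|C^\perp|\le|C|/p$. The ratio is therefore at most $1/p$. ∎

Below the threshold, then, no other sum of powers of linear forms avoids the exponential number of terms in Subset-Gen. The polynomial-time FFT method of [1] escapes this bound because it does not evaluate such a sum.

### 4.3. Computing the rank

Although the formula in Theorem 3.6 is explicit, evaluating it is a hard counting problem.

**Corollary 4.3.** *Computing $R(\mathcal A)$ from the list of hyperedges is #P-hard, with the usual weights $w_e=|e|/|\beta(e)|$.*

*Proof.* Counting the independent sets of a graph is #P-complete [21]. Let $\Gamma$ be a graph on $[k]$, with $k\ge3$ and at least one edge, and let $i(\Gamma)$ be its number of independent sets. Form the hypergraph with one hyperedge $[k+12]$, and one hyperedge $[k]\setminus\{a,b\}$ for each edge $ab$ of $\Gamma$. Since $|\Delta|\le2^k$, Theorem 3.6 applies.

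The smaller hyperedges have equal sizes and weights, so no cancellation occurs in $c_S$, and $X=\Delta\setminus\{\emptyset\}$. A set $S\subseteq[k]$ lies in $\Delta$ exactly when $[k]\setminus S$ is not independent. Hence

$$
R(\mathcal A)=2^{k+11}+2^k-1-i(\Gamma),
$$

which determines $i(\Gamma)$. ∎

## 5. Conclusion and future work

We determined the symmetric CP rank of the nonuniform adjacency tensor asymptotically up to the sharp overlap threshold. We also determined it exactly when the largest hyperedges have enough private vertices. For heavy-tailed hyperedge sizes, this identifies all minimal decompositions with high probability.

Several questions remain. First, we do not know the exact rank of a single hyperedge of size $r-1$ for large $r$. This is an obstacle to an exact version of Corollary 4.2. Second, our arguments concern symmetric decompositions, and we have not shown that nonsymmetric terms cannot help. Finally, our results concern exact fits. The border rank of $\mathcal A$, and the decay of the fitting error as the embedding dimension grows, would say more about the low-dimensional embeddings used for clustering.
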